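# On the privacy vulnerabilities of deep graph representations: a width–depth law for edge reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity-based attacks recover sparse graphs from shallow graph neural network (GNN) representations. They fail on dense graphs, and their guarantees deteriorate exponentially with depth. Wu et al. (NeurIPS 2024) asked whether these obstacles apply to every black-box adversary. We show that they do not, and that depth *increases* leakage. Consider an $L$-layer linear GNN of width $d$ on a random graph with $n$ nodes and average degree $k$. An adversary who sees only the representations reconstructs the graph once
$$dL\gtrsim k\log(en/k).$$
Recovery is exact for sparse Erdős–Rényi graphs and holds to any fixed accuracy for dense stochastic block models. For widths up to a constant fraction of $n$, the weight matrix may be any unknown invertible matrix, including a trained one. Approximate recovery extends to graph-dependent features and to deep, randomly initialized leaky ReLU networks. The attack on linear GNNs tolerates noise of size $(c/\sqrt k)^L$. At that noise level we prove a matching lower bound on Erdős–Rényi graphs against all adversaries. The results are information-theoretic, and the attack is not computationally efficient.

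## 1 Introduction

Node representations are often shared while the graph that produced them is kept secret. Comparing the representations of two nodes can reveal whether they are adjacent [2, 3]. Wu et al. [1] analyzed this similarity-based edge reconstruction attack (SERA) for linear GNNs with Gaussian features. On graphs of logarithmic degree, they proved that it succeeds when $d\gg(C\log n)^{6L+2}\log n$ and the weights are well conditioned. On dense stochastic block models (SBMs), they proved that its error is bounded away from zero.

These results suggest that density and depth might be defenses. Depth is a particularly plausible one, because deep representations become almost identical across nodes, a phenomenon called oversmoothing [4]. Appendix E of [1] asks whether any attack provably handles dense graphs or deep encoders, and whether oversmoothing obstructs every black-box adversary. It also asks about nonlinear encoders and the value of knowing the weights.

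We study a **l**ikelihood-based **e**dge **r**econstruction **a**ttack (LERA) and obtain the following results.

(i) **Depth substitutes for width.** LERA recovers a sparse random graph exactly when $dL\gtrsim k\log n$. At sufficient depth, one number per node is enough.

(ii) **Density is not a barrier.** LERA recovers all but an arbitrarily small fraction of a dense SBM when $dL\gtrsim n$, without knowing the communities.

(iii) **The leakage survives nonlinearity.** Oversmoothing makes the later layers of a leaky ReLU network exactly linear, and those layers expose the graph.

(iv) **The law is tight.** On Erdős–Rényi graphs, at a noise level that LERA tolerates, no adversary improves these rates, even with knowledge of the weights. Oversmoothing does protect the graph once it pushes the signal below the noise.

## 2 Related works

### 2.1 Edge reconstruction attacks

SERA originates in [2, 3]. Later attacks perturb the input features [5] or use additional information about the model and data [6]. The closest work to ours is [1], whose victim model and threat model we adopt. Its reconstruction guarantee and its impossibility result for SBMs both concern SERA.

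### 2.2 Theory of graph recovery

Recovery has been studied for factorization-based and spectral embeddings [7, 8], for diffused signals [9], and for linear measurements with known inputs [10]. Recovery from common-neighbor counts is studied in [11]. To our knowledge, none of these works gives a width requirement that decreases with depth.

Our gain from depth rests on Araki's log-majorization theorem [14]. Inference from the span of Gaussian samples goes back to [16, 17]. The dense case borrows the idea of linearity testing [19] and a weak form of the Friedgut–Kalai–Naor theorem [18]. Both cases use the robust asymmetry of random graphs, in the spirit of [20].

### 2.3 Privacy protection

Noisy aggregation provides edge differential privacy [1, 12], and contractive noisy layers can keep the privacy cost bounded as depth grows [13]. Those mechanisms inject enough noise to hide an edge. We ask when aggregation itself hides the edges.

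## 3 Preliminaries

**Setup and notations.** Let $G$ have adjacency matrix $A$ and degree matrix $D$, and put $P=(D+I)^{-1}(A+I)$. The victim releases
$$H=(P^LX+\sigma Z)W,\qquad \sigma=(\theta/\sqrt k)^L. \tag{1}$$
Here $X,Z\in\mathbb R^{n\times d}$ have independent standard Gaussian entries, independent of $G$. The case $\theta=0$ is the linear GNN of [1]. The noise models limited precision. Its parametrization reflects that a typical eigenvalue of $P$ has size $k^{-1/2}$.

We consider two regimes.

- **Sparse:** $G\sim\mathcal G(n,p)$ with $k=np$ and $C_0\log n\le k\le n^{1/13}$, for a large absolute constant $C_0$.
- **Dense:** $G$ is an SBM with $K$ equal communities, within-community probability $p$ and between-community probability $q$. The parameters $K\ge1$ and $p,q\in(0,1)$ are fixed, and $k=n(p+(K-1)q)/K$. We set $q=p$ if $K=1$. We exclude $p=q=1/2$, where a graph and its complement have the same law.

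Let $m(A,B)$ count the node pairs on which $A$ and $B$ differ. An estimate $\widehat A$ is **$\gamma$-accurate** if $m(\widehat A,A)<\gamma nk$. This implies $\mathsf{ERR}=O(\gamma)$, where $\mathsf{ERR}$ is the sum of the false positive and false negative rates. We write $\|\cdot\|$ for the Euclidean or operator norm. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly in $d$, $L$ and $\theta$.

**Threat model.** The adversary sees $H$ and knows $L$, $\sigma$ and the parameters of the graph model. It does not know the features, the weights or the communities. We assume one of the following.

- **(W1)** $W$ is invertible and $d\le c_0n$, for a small constant $c_0$ depending on the graph model.
- **(W2)** $W$ is orthogonal and $d$ is arbitrary.

In both cases $W$ may depend on $G$, $X$ and $Z$. In particular, (W1) covers trained weights with any finite condition number.

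**The attack.** LERA computes the column span of $H$ under (W1), or $HH^\top$ under (W2). This statistic does not depend on $W$. Let $\mu_B$ be its law when the graph is $B$. LERA returns a maximum likelihood estimate over a class $\mathcal T$ of typical graphs, defined in Appendices A.2 and A.3.

## 4 LERA against sparse random graphs

**Theorem 4.1.** *There are absolute constants $C_1,\theta_0>0$ with the following property. In the sparse regime, assume (W1) or (W2), $0\le\theta\le\theta_0$, and*
$$dL\ge C_1k\log n.$$
*Then LERA returns $A$ exactly w.h.p.*

At $k\asymp\log n$, a width of order $(\log n)^2/L$ suffices. The guarantee in [1] needs width $(C\log n)^{6L+2}\log n$ and allows false edges, although it applies to a fast attack and to more general edge probabilities.

**Remark 4.2 (Why depth helps).** Repeated aggregation confines the representations to a thin ellipsoid whose axes depend on the graph. Each layer makes the ellipsoid thinner, so the ellipsoids of different graphs overlap less. For symmetric propagation matrices, Lemma A.1 shows that one coordinate at depth $L$ separates *any* two graphs at least as well, in Hellinger affinity, as $L$ coordinates at depth one.

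The proof must also overcome three obstacles: $P$ is not symmetric, $W$ is unknown, and the covariance essentially reveals only the square of the adjacency matrix.

## 5 LERA against dense SBMs

**Theorem 5.1.** *In the dense regime, for every $\gamma>0$ there are $C_1,\theta_0>0$, depending on $K,p,q,\gamma$, with the following property. Assume (W1) or (W2), $0\le\theta\le\theta_0$, and*
$$dL\ge C_1n.$$
*Then LERA is $\gamma$-accurate w.h.p.*

Take $W=I$, $\sigma=0$, fixed $L$ and $d\ge C_1n$. Then SERA has error bounded away from zero by [1, Theorem 5.1], while LERA has error $O(\gamma)$. The representations therefore reveal individual edges as well as communities.

The additional ingredient is Lemma A.6, which shows that a dense random graph is approximately determined by an approximation to the square of its centered adjacency matrix.

## 6 LERA against general features and nonlinear encoders

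**Theorem 6.1.** *Fix $\gamma>0$ and $\alpha\in(0,1)$. In either regime there is a constant $C_2$ with the following property. Suppose that $d\le c_0n$ and $dL\ge C_2k\log(en/k)$. Then a $\gamma$-accurate estimate is obtained w.h.p. from the column span of the output in each of the following cases.*

(i) *The output is $P^LXW$ with $W$ invertible. For some $\kappa\ge2$, the conditional density of $X$ given $G$ is at most $\kappa^{nd}$, and $\|X\|_F\le\kappa\sqrt{nd}$ w.h.p. The depth satisfies $L\ge C_2\log\kappa$.*

(ii) *The output is $H^{(L)}$, where $H^{(0)}=X$ is standard Gaussian and*
$$H^{(l)}=\phi(PH^{(l-1)}W_l),\qquad \phi(x)=\max(x,\alpha x).$$
*The unknown matrices $W_l$ have independent $N(0,1/d)$ entries, independent of $(G,X)$. The depth and width satisfy $L\ge C_2\log^2n$ and $d\ge C_2\log(nL)$.*

Part (i) includes homophilous features, such as a bounded function of the graph plus independent noise of bounded density and variance. Part (ii) concerns randomly initialized nonlinear victims, of the kind examined experimentally in [1].

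## 7 Limits of every adversary

**Theorem 7.1.** *Let $G\sim\mathcal G(n,p)$ in either regime, and let $W$ in (1) be fixed and known. For a suitable absolute constant $C_3$, put*
$$\mathcal I=d\cdot\min\Big\{\log\big(1+(C_3/\theta)^{2L}\big)+\tfrac1n,\ \ L\log k\Big\}.$$

(i) *If $\mathcal I=o(k)$, every adversary has $\mathbb E[\mathsf{ERR}]\ge1-o(1)$, as for random guessing.*

(ii) *In the sparse regime, if $\mathcal I=o(k\log n)$, any list of at most $nk$ pairs computed from $H$ contains fewer than $nk/4$ edges w.h.p.*

For fixed $\theta\in(0,\theta_0]$ we have $\mathcal I=O(dL)$. The reconstruction threshold is therefore
$$dL\asymp k\log(en/k).$$
Whenever (W1) or (W2) holds, knowing the weights changes it by at most a constant factor. For $\theta=0$, the upper and lower bounds differ by a factor of order $\log k$.

**Remark 7.2 (When oversmoothing protects).** Given a noise level $\sigma\in(0,1)$, let $L_*=2\log(1/\sigma)/\log k$, and fix $\eta>0$.

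- If $L\le(1-\eta)L_*$, then $\theta\to0$, so Theorems 4.1 and 5.1 apply.
- If $L\ge(1+\eta)L_*$, then $\mathcal I\le d(\sigma^\eta+1/n)$ for large $n$.

Depth thus helps the adversary up to about $L_*$. Beyond that point, the noise hides the edges.

## 8 Discussion and conclusion

In the models studied here, edge leakage is governed by the product of width and depth, compared with the entropy of the graph per node. Nearly identical representations can still determine every edge. A failed similarity attack is therefore not evidence of privacy, and a privacy argument based on oversmoothing must account for noise or numerical precision. Appendix B lists the limitations.

# Appendix

## A Proofs of theorems

The constants $c,C>0$ may change from line to line. They never depend on $n$, $d$ or $L$. We assume that $n$ is large and omit immaterial rounding.

### A.1 Supporting lemmas

Write $\operatorname{aff}(\mu,\mu')=\int\sqrt{d\mu\,d\mu'}$ for the Hellinger affinity. For distinct $A,B\in\mathcal T$, maximum likelihood satisfies
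$$\mathbb P(\widehat A=B\mid A)\le\operatorname{aff}(\mu_A,\mu_B). \tag{2}$$

For $\Sigma,\Sigma'\succeq0$ with the same range, let $e^{2t_i}$ be the eigenvalues of $\Sigma^{-1}\Sigma'$ on that range, and put
$$\Psi(\Sigma,\Sigma')=\sum_i\log\cosh t_i.$$
Put $\Psi=\infty$ if the ranges differ. The affinity of $N(0,\Sigma)$ and $N(0,\Sigma')$ is $e^{-\Psi/2}$. The function $\Psi$ is symmetric and is invariant under inversion and under a common invertible congruence. By data processing, applying a common linear map or adding a common covariance cannot increase it.

Define
$$\Phi(\Sigma)=(I+\Sigma^{1/L})^{-1},\qquad R(S)=(I+S^2)^{-1}.$$

**Lemma A.1 (Depth).** *For all $\Sigma,\Sigma'\succeq0$,*
$$\Psi(\Sigma,\Sigma')\ge L\,\Psi(\Sigma^{1/L},\Sigma'^{1/L})\ge\frac L8\|\Phi(\Sigma)-\Phi(\Sigma')\|_F^2.$$

*Proof.* We may assume that the ranges agree and restrict to the common range. Araki's theorem [14] states that, for $U,V\succ0$ and $0<s\le1$, the log-eigenvalues of $U^sV^s$ are majorized by $s$ times those of $UV$. Take $U=\Sigma^{-1}$, $V=\Sigma'$ and $s=1/L$. The first inequality follows because $\log\cosh$ is convex and vanishes at zero.

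Next, for $Q,Q'\succeq0$, put $U=(I+Q)^{-1}$ and $V=(I+Q')^{-1}$. Then
$$\Psi(Q,Q')\ge\Psi(U,V)=\log\det\tfrac{U+V}2-\tfrac12\log\det(UV)\ge\tfrac18\|U-V\|_F^2. \tag{3}$$
The last step uses that $-\log\det$ is $1$-strongly convex on $\{0\prec U\preceq I\}$. ∎

**Lemma A.2 (Unknown weights).** *Let $\mu,\mu'$ be the laws of the span of $d$ independent samples from $N(0,\Sigma)$ and $N(0,\Sigma')$. If both covariances have rank at least $48d$, then*
$$\operatorname{aff}(\mu,\mu')\le\exp\Big(-\frac d{32}\inf_{s>0}\Psi(\Sigma,s\Sigma')\Big).$$

*Proof.* If the ranges differ, the laws are mutually singular. Otherwise, change coordinates so that $\Sigma'=I_r$ and $\Sigma^{-1}=\Lambda=\operatorname{diag}(e^{2t_i})$, with $t_1\le\dots\le t_r$.

Now $\mu'$ is uniform. At a subspace with orthonormal basis $U$, the density of $\mu$ is $\det\Lambda^{d/2}\det(U^\top\Lambda U)^{-r/2}$ [16]. The two polar factors of an $r\times d$ standard Gaussian matrix $Y$ are independent. Hence, up to a factor depending only on $r$ and $d$, the affinity equals
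$$\det\Lambda^{d/4}\,\mathbb E\det(Y^\top\Lambda Y)^{-r/4}.$$

Let $d\lambda=\det\Omega^{-(d+1)/2}d\Omega$ on the positive definite $d\times d$ matrices. This measure is invariant under scaling. Write $e^{2\omega_a}$ for the eigenvalues of $\Omega$, and put $w_a=\cosh^{-2}\omega_a$. For $b>(d-1)/2$, the matrix gamma and beta integrals [21, §1.4] are
$$\int e^{-\operatorname{tr}\Omega N}\det\Omega^b\,d\lambda=\frac{\Gamma_d(b)}{\det N^{b}},\qquad \mathcal Z(b):=\int\prod_aw_a^b\,d\lambda=\frac{4^{bd}\,\Gamma_d(b)^2}{\Gamma_d(2b)},$$
where $\Gamma_d(b)=\pi^{d(d-1)/4}\prod_{j=0}^{d-1}\Gamma(b-j/2)$. Apply the first formula with $N=Y^\top\Lambda Y/2$ and $b=r/4$, and integrate over $Y$. Since the affinity is $1$ at $t=0$, we obtain
$$\operatorname{aff}(\mu,\mu')=\frac1{\mathcal Z(r/4)}\int\prod_{i,a}\cosh(t_i+\omega_a)^{-1/2}\,d\lambda.$$

Pair $i$ with $r+1-i$, and put $\delta_i=(t_i-t_{r+1-i})/2$. Use Hölder's inequality, scale invariance and the identity $\cosh(\omega+\delta)\cosh(\omega-\delta)=\cosh^2\omega+\sinh^2\delta$. They give
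$$\operatorname{aff}(\mu,\mu')\le\prod_{i=1}^rJ(\sinh^2\delta_i)^{1/r},\qquad J(s)=\mathbb E_*\prod_a(1+sw_a)^{-r/4},$$
where $\mathbb E_*$ refers to the probability measure $\mathcal Z(r/4)^{-1}\prod_aw_a^{r/4}d\lambda$.

The digamma bounds $\log x-1/x\le\psi(x)\le\log x$ give $-(\log\mathcal Z)'(b)\le4d^2/b$ for $b\ge d$. Therefore
$$\mathbb E_*\prod_aw_a^{-r/8}=\mathcal Z(r/8)/\mathcal Z(r/4)\le e^{3d^2}.$$
In $J$, weaken the exponent $r/4$ to $r/8$. The weighted arithmetic–geometric mean inequality gives $1+sw\ge(1+s)w^{s/(1+s)}$. By Jensen's inequality,
$$J(s)\le(1+s)^{-rd/8}e^{3d^2s/(1+s)}\le(1+s)^{-rd/16},$$
where we used $s/(1+s)\le\log(1+s)$ and $r\ge48d$.

The affinity is thus at most $\exp(-\frac d8\sum_i\log\cosh\delta_i)$. A median $t_*$ of the $t_i$ satisfies $|t_i-t_*|\le2|\delta_i|$. Since $\log\cosh2x\le4\log\cosh x$, the lemma follows. ∎

The next lemma handles the asymmetry of $P$, uniformly in $L$. For symmetric $S$ and diagonal $D$, define
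$$M(S,D,\theta)=S^LDS^L+\theta^{2L}D.$$

**Lemma A.3.** *Let $D,D'$ be diagonal with $\|D-I\|,\|D'-I\|\le\epsilon\le1/4$, and let $0\le\theta'\le\theta\le1$. The following hold with an absolute constant $C$.*

(a) *If $M\succeq0$ and $F$ is diagonal with entries in $[1/2,2]$, then $\|\Phi(FMF)-\Phi(M)\|_F\le C\|F-I\|_F$.*

(b) *$\|\Phi(M(S,D,\theta))-\Phi(M(S,D',\theta'))\|_F\le C\|D-D'\|_F+C\sqrt n(\theta^2-\theta'^2)$.*

(c) *The map $S\mapsto\Phi(M(S,D,\theta))-R(S)$ is $C(\epsilon+\theta)$-Lipschitz in Frobenius norm.*

*Proof.* (a) By continuity, assume $M\succ0$, and put $s=1/L$. Define
$$U\#_sV=U^{1/2}(U^{-1/2}VU^{-1/2})^sU^{1/2},\qquad \operatorname{dist}(U,V)=\|\log(U^{-1/2}VU^{-1/2})\|_F.$$
These satisfy $\operatorname{dist}(U\#_sV,U'\#_sV)\le(1-s)\operatorname{dist}(U,U')$ [15, §6.1]. Taking $U=I$, $U'=F^2$ and $V=FMF$ gives
$$\operatorname{dist}\big((FMF)^s,FM^sF\big)\le2\|\log F\|_F.$$
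Since $\Psi\le\operatorname{dist}^2/8$, (3) shows that $\Phi(FMF)$ is within $2\|\log F\|_F$ of
$$(I+FM^sF)^{-1}=F^{-1}(F^{-2}+M^s)^{-1}F^{-1}.$$
By the resolvent identity, this matrix is within $C\|F-I\|_F$ of $\Phi(M)$.

For (b) and (c) we use the Stieltjes representation
$$\frac1{1+y^{1/L}}=\int_0^\infty\frac z{z+y}\,\nu(dz).$$
Here $\nu$ is the point mass at $1$ if $L=1$. Otherwise it is the probability measure with density $\frac{\sin\pi s}{\pi}\frac{z^{s-1}}{1+2z^s\cos\pi s+z^{2s}}$. Differentiating in $y$ gives
$$\int\frac{zy}{(z+y)^2}\,d\nu\le\frac{\min(1,y^{1/L})}L. \tag{4}$$
Put $\varsigma=\theta^{2L}$.

(b) Data processing gives $\Psi(M(S,D,\theta),M(S,D',\theta))\le2\Psi(D,D')\le C\|D-D'\|_F^2$. So Lemma A.1 controls the change in $D$. Since $M\succeq\frac34\varsigma I$, (4) gives
$$\|\partial_\varsigma\Phi(M)\|\le C\int\frac z{(z+\varsigma)^2}\,d\nu\le\frac CL\varsigma^{1/L-1}.$$
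Integrating in $\varsigma$ controls the change in $\theta$.

(c) For fixed $z$, define
$$\tau=\frac\varsigma{z+\varsigma},\qquad a(x)=\frac{x^L}{\sqrt{x^{2L}+z+\varsigma}},\qquad b(x)=\frac{\sqrt{z+\varsigma}}{\sqrt{x^{2L}+z+\varsigma}}.$$
With $\Xi=D-I$, and with $a,b$ evaluated at $S$,
$$z(zI+M)^{-1}=(1-\tau)\,b\,(I+a\Xi a+\tau b\Xi b)^{-1}b.$$
Expand the inverse as a Neumann series. Up to sign, order $j\ge1$ consists of $2^j$ terms
$$(1-\tau)\,g_0(S)\,\Xi\,g_1(S)\cdots\Xi\,g_j(S).$$
Each $g_i$ is one of $a^2,ab,b^2$, multiplied by a nonnegative power of $\sqrt\tau$. In particular $|g_i|\le1$. The end factors $g_0,g_j$ belong to $\{ab,\sqrt\tau b^2\}$.

Put $y=x^{2L}+\varsigma$. We have $(1-\tau)(a^2b^2+\tau b^4)=zy/(z+y)^2$ and $|g_i'|\le L|ab|/|x|$. By (4),
$$\int(1-\tau)g_{\rm end}(x)^2\,d\nu\le\frac1L,\qquad \int(1-\tau)g_i'(x)^2\,d\nu\le Lx^{2L-2}y^{1/L-1}\le L. \tag{5}$$
Let $(\lambda_u,\xi_u)$ and $(\lambda'_v,\xi'_v)$ be the eigenpairs of $S$ and $S'$. Then
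$$\|g(S)-g(S')\|_F^2=\sum_{u,v}(g(\lambda_u)-g(\lambda_v'))^2\langle\xi_u,\xi'_v\rangle^2. \tag{6}$$
Thus (5) and Jensen's inequality imply
$$\int(1-\tau)\|g_i(S)-g_i(S')\|_F^2\,d\nu\le L\|S-S'\|_F^2.$$

Telescope the difference of an order-$j$ term at $S$ and $S'$ into $j+1$ products. Each product contains one difference $g_i(S)-g_i(S')$ and at least one undifferenced end factor, say the right one. Its inner product with a matrix $Y$ of unit Frobenius norm is at most
$$\epsilon^j(1-\tau)\|g_i(S)-g_i(S')\|_F\,\|Yg_j\|_F.$$
By Cauchy–Schwarz and (5), the $\nu$-integral of this expression is at most $\epsilon^j\|S-S'\|_F$, because the factors $\sqrt L$ and $1/\sqrt L$ cancel. All orders $j\ge1$ together therefore have Lipschitz constant at most $\sum_{j\ge1}(j+1)(2\epsilon)^j\le C\epsilon$.

Order zero integrates to $(I+h(S))^{-1}$, where $h(x)=(x^{2L}+\theta^{2L})^{1/L}$. We have
$$0\le h(x)-x^2\le\theta^2,\qquad |h'(x)-2x|\le\frac{2|x|\theta^{2L}}{x^{2L}+\theta^{2L}}\le2\theta.$$
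So $(1+h(x))^{-1}-(1+x^2)^{-1}$ is $C\theta$-Lipschitz, and (6) completes the proof. ∎

For a graph $A$, define
$$N_A=\frac{A+I}{\sqrt k},\qquad D_A=\operatorname{diag}\Big(\frac{\deg_A(u)+1}k\Big),\qquad S_A=D_A^{-1/2}N_AD_A^{-1/2}.$$
Each column of $k^{L/2}(P^LX+\sigma Z)$ has covariance
$$\Sigma_A=D_A^{-1/2}M(S_A,D_A,\theta)D_A^{-1/2}.$$

**Proposition A.4.** *Suppose that $\|D_A-I\|,\|D_B-I\|\le\epsilon\le1/4$, $\theta\le1$ and $0<\beta\le1$. Put $m=m(A,B)$ and $\varrho=\sqrt{m/k}+(1-\beta)\sqrt n$. Then*
$$\|R(N_A)-R(\beta N_B)\|_F\le\sqrt{\frac{8\Psi(\Sigma_A,\beta^{2L}\Sigma_B)}L}+C(\sqrt\epsilon+\theta)\varrho.$$

*Proof.* The entries of $D_A-D_B$ are at most $2\epsilon$ in absolute value, and their absolute values sum to at most $2m/k$. Hence
$$\|D_A-D_B\|_F^2\le4\epsilon m/k. \tag{7}$$
The rows of $N_B$ have bounded norm, so both $\|N_A-\beta N_B\|_F$ and $\|S_A-\beta S_B\|_F$ are at most $C\varrho$.

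With $F=(D_AD_B^{-1})^{1/2}$, congruence invariance gives
$$\Psi(\Sigma_A,\beta^{2L}\Sigma_B)=\Psi\big(M(S_A,D_A,\theta),\,FM(\beta S_B,D_B,\beta\theta)F\big).$$
Apply Lemma A.1. Then use Lemma A.3(a) to remove $F$, part (b) to replace $(D_B,\beta\theta)$ by $(D_A,\theta)$, and part (c) to pass to $R$. This proves the stated bound for $\|R(S_A)-R(\beta S_B)\|_F$.

It remains to remove the degree normalization. The matrix $R(D^{-1/2}ND^{-1/2})$ is the imaginary part of
$$\mathcal R(N,D)=D^{1/2}(N-\mathrm iD)^{-1}D^{1/2}.$$
This resolvent is bounded and is $C$-Lipschitz in $D$, in both operator and Frobenius norm. Replacing $D_B$ by $D_A$ therefore costs $C\sqrt\epsilon\varrho$. Finally,
$$\mathcal R(N,D)-\mathcal R(N',D)=\mathcal R(N,D)D^{-1/2}(N'-N)D^{-1/2}\mathcal R(N',D).$$
Replacing $D=D_A$ by $I$ in this difference costs at most $C\epsilon\|N-N'\|_F\le C\epsilon\varrho$. ∎

**Reduction.** Suppose that $A,B\in\mathcal T$ satisfy, in both orders,
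$$\|R(N_A)-R(\beta N_B)\|_F\ge c\varrho\quad\text{for all }\beta\in(0,1]. \tag{8}$$
Suppose also that $N_A,N_B$ have rank at least $cn$, and that $\epsilon,\theta$ are small in terms of $c$. Proposition A.4 then gives $\Psi(\Sigma_A,s\Sigma_B)\ge c'Lm/k$ for all $s>0$; for $s>1$, exchange $A$ and $B$. Note that $\operatorname{rank}\Sigma_A\ge\operatorname{rank}N_A$. Under (W1), Lemma A.2 yields
$$\operatorname{aff}(\mu_A,\mu_B)\le\exp(-c''dLm/k). \tag{9}$$
Under (W2), the statistic is sufficient, so the affinity is $e^{-d\Psi/2}$ and (9) holds again.

### A.2 Proof of Theorem 4.1

Let $\epsilon\le1/100$ be a small absolute constant. Let $\mathcal T$ consist of the graphs with the following properties.

- **(S1)** $\|D_A-I\|\le\epsilon$.
- **(S2)** $\|A+I-p\mathbf1\mathbf1^\top\|\le C\sqrt k$.
- **(S3)** Every set of at most $11$ vertices spans at most as many edges as vertices.
- **(S4)** For every vertex set $U$ and every injection $\pi:U\to[n]$ without fixed points, at most $k|U|/10$ pairs $\{u,v\}\subset U$ have both $\{u,\pi v\}$ and $\{v,\pi u\}$ as edges.

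We first check that $G\in\mathcal T$ w.h.p. Property (S1) follows from Chernoff's bound when $C_0$ is large. Property (S2) follows from the bound $\|A-\mathbb EA\|\le C\sqrt k$, valid w.h.p. for $k\ge\log n$ [22, Theorem 5.2]. Property (S3) fails with probability $O(k^{12}/n)$.

For (S4), fix $U$ and $\pi$, with $|U|=j$. The two edges required by a pair are distinct, and each edge is required by at most two pairs. A violation therefore yields $t=\lceil kj/30\rceil$ pairs with disjoint requirements. This has probability at most $\binom{j^2}tp^{2t}\le(30ep)^t\le n^{-kj/60}$. A union bound over $j$ and the at most $n^{2j}$ choices of $(U,\pi)$ proves (S4).

**Lemma A.5.** *For $A,B\in\mathcal T$, we have $\|A^2-B^2\|_F^2\ge ck\,m(A,B)$, with $c$ independent of $\epsilon$.*

*Proof.* By (S3), two distinct vertices are joined by at most two paths of length at most three. Also, each vertex lies on at most one cycle of length at most six. Write $\Gamma_A(v)$ for the neighborhood of $v$.

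Let $Q$ count the ordered pairs of distinct vertices that have a common neighbor in exactly one of $A,B$. Then $\|A^2-B^2\|_F^2\ge Q$. Put
$$U=\{v:|\Gamma_A(v)\cap\Gamma_B(v)|<k/10\}.$$
Let $m_1$ count the ordered pairs $(u,v)$ with $v\notin U$ and $A_{uv}\ne B_{uv}$. Then $2m\le m_1+3k|U|$.

Consider a pair counted by $m_1$, say with $uv\in A\setminus B$. Every $w\in\Gamma_A(v)\cap\Gamma_B(v)$ shares the $A$-neighbor $v$ with $u$. At most two such $w$ share a $B$-neighbor with $u$, since each gives a path of length three from $u$ to $v$ in $B$. Each remaining pair $(u,w)$ arises from at most two vertices $v$. Hence $Q\ge km_1/30$.

It remains to show that $Q\ge c_1k^2|U|$ for a small absolute $c_1$. Suppose not. Then $m_1\le30c_1k|U|$.

Call two distinct vertices *linked* if they share an $A$-neighbor. Let $U'$ consist of those $v\in U$ for which $\Gamma_B(v)$ contains at most $k^2/1000$ ordered unlinked pairs. Each such pair is counted by $Q$ and occurs for at most two vertices $v$. So $|U\setminus U'|\le2000c_1|U|$.

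Fix $v\in U'$. All but $k/10$ vertices of $\Gamma_B(v)$ are unlinked to at most $k/100$ others in $\Gamma_B(v)$. Among these, choose linked vertices $w,w'$ that do not lie on a common $A$-cycle of length at most six. Let $\pi v$ be a common $A$-neighbor of $w$ and $w'$.

Any vertex $y\ne\pi v$ linked to both $w$ and $w'$ is adjacent to $\pi v$ in $A$. Otherwise, a walk of length four from $w$ to $w'$ would avoid $\pi v$, giving a forbidden cycle. Thus
$$|\Gamma_B(v)\setminus\Gamma_A(\pi v)|\le k/40. \tag{10}$$
We have $\pi v\ne v$ because $v\in U$. The map $\pi$ is injective by (10) and (S1), because two vertices share at most two $B$-neighbors.

Each $v\in U'$ is incident to at least $0.8k$ edges of $B\setminus A$. By the bounds on $m_1$ and $|U\setminus U'|$, the set $U'$ contains at least $0.7k|U'|$ ordered $B$-adjacent pairs when $c_1$ is small. By (10), all but $k|U'|/20$ of them have both $\{u,\pi v\}$ and $\{v,\pi u\}$ in $A$. This contradicts (S4). ∎

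*Proof of the theorem.* Let $A,B\in\mathcal T$, and put
$$\Delta_\beta=N_A^2-\beta^2N_B^2=(I+N_A^2)\big(R(\beta N_B)-R(N_A)\big)(I+\beta^2N_B^2). \tag{11}$$
By (S2), $\|N_Ax\|\le C\|x\|$ whenever $x$ has at most $n/k$ nonzero entries. The same holds for $N_B$. Multiplying $\Delta_\beta$ by up to three factors $N_A,N_B$ leaves at most $Ck^5\le n/k$ nonzero entries in each row and column. Hence
$$\|(I+N_A^2)\Delta_\beta(I+\beta^2N_B^2)\|_F\le C\|\Delta_\beta\|_F.$$
Taking the inner product of (11) with $\Delta_\beta$ gives
$$\|R(N_A)-R(\beta N_B)\|_F\ge c\|\Delta_\beta\|_F.$$
The same bound on sparse vectors gives $\|N_B^2\|_F\le C\sqrt n$. Therefore $\operatorname{rank}N_B\ge(\operatorname{tr}N_B^2)^2/\|N_B^2\|_F^2\ge cn$.

Since $\operatorname{tr}\Delta_\beta=\operatorname{tr}D_A-\beta^2\operatorname{tr}D_B$, (7) gives
$$(1-\beta)\sqrt n\le C\|\Delta_\beta\|_F+C\sqrt{\epsilon m/k}.$$
Since $k\Delta_1=A^2-B^2+2(A-B)$ and $k\to\infty$, Lemma A.5 gives
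$$c\sqrt{m/k}\le\|\Delta_1\|_F\le\|\Delta_\beta\|_F+C(1-\beta)\sqrt n.$$
For small $\epsilon$, these two inequalities imply $\|\Delta_\beta\|_F\ge c\varrho$. Thus (8) holds with a constant independent of $\epsilon$.

Fix $\epsilon$ and $\theta_0$ small enough for (9). By (2), when $C_1$ is large,
$$\mathbb P\big(m(\widehat A,A)\ge m_0\mid A\big)\le\sum_{m\ge m_0}n^{2m}e^{-cdLm/k}\le e^{-cdLm_0/(2k)}. \tag{12}$$
Taking $m_0=1$ proves the theorem. ∎

### A.3 Proof of Theorem 5.1

In this section $c,C$ depend only on $K,p,q$. For a balanced partition $\tau$, let $\Theta_\tau$ be the block matrix with entries $p$ within communities, including the diagonal, and $q$ elsewhere. For a pair $(B,\tau)$, put $\bar B=B-\Theta_\tau+pI$. Write $\bar B_T$ for the rows indexed by $T$. Let
$$v_0=\big(p(1-p)+(K-1)q(1-q)\big)/K.$$

Choose positive constants $\eta,\zeta_1,\rho_1,\zeta_2,\rho_2,\delta$ in this order, each sufficiently small in terms of $\gamma$ and its predecessors. Divide $[n]$ into $1/\eta$ fixed blocks $J$ of size $\eta n$. For each block, put $T=[n]\setminus J$ and fix sets $T_1,T_2\subset T$ with $|T_i|=2\zeta_in$.

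Call $(B,\tau)$ *regular* if the following hold for every block.

- **(D1)** $\|\bar B\|\le C\sqrt n$. All degrees are $k\pm n^{2/3}$. All columns of $\bar B$ have squared norm $v_0n\pm n^{2/3}$. Distinct columns of $\bar B$, and of $\bar B_T$, have inner product at most $n^{2/3}$ in absolute value.
- **(D2)** For $i=1,2$, every $z\in\{0,\pm1,\pm2\}^n$ with at least $\zeta_in$ nonzero entries satisfies $\|\bar B_{T_i}z\|\ge\rho_in$.

The true pair $(A,\tau)$ is regular w.h.p. Property (D1) follows from [22] and Hoeffding's inequality.

For (D2), fix $z$. Choose $S\subset\operatorname{supp}z$ and $S'\subset T_i\setminus S$, both of size $\zeta_in$. Condition on all edges except those between $S$ and $S'$. The coordinates $(\bar Az)_u$, $u\in S'$, are then independent. By the Berry–Esseen theorem, each has absolute value at most $\rho_i\sqrt{2n/\zeta_i}$ with probability at most $C\rho_i/\zeta_i$. Failure requires this for half of them, so it has probability at most
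$$2^{\zeta_in}(C\rho_i/\zeta_i)^{\zeta_in/2}\le6^{-n}.$$
A union bound over the $5^n$ vectors proves (D2).

Call a regular pair $(B,\tau')$ a *rival* of $(A,\tau)$ if $\|\bar A^2-\bar B^2\|_F^2\le\delta n^3$.

**Lemma A.6.** *W.h.p., every rival satisfies $m(A,B)<\gamma nk$.*

*Proof.* We show that a rival's columns are approximately a signed permutation of those of $\bar A$. Symmetry then determines the permutation.

**Step 1: There are few possibilities for $B_T$.** Fix a block $J$ and condition on $\bar A_T$, assuming $\|\bar A_T\|\le C\sqrt n$. Only the edges inside $J$ remain random. Let $\mathcal L$ consist of the restrictions $(B_T,\tau')$ of regular pairs such that
$$\|\bar A_T\bar A_T^\top-\bar B_T\bar B_T^\top\|_F^2\le\delta n^3.$$
This list contains the restriction of every rival.

Two members with the same partition and the same rows in $T_2$ satisfy $\|\bar B_{T_2}(B_T-B'_T)^\top\|_F^2\le4\delta n^3$. By (D2), at most $4\delta n/\rho_2^2\le\zeta_2n$ of their rows differ in $\zeta_2n$ or more places. They therefore differ in at most $2\zeta_2n^2$ entries, and
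$$|\mathcal L|\le K^n2^{2\zeta_2n^2}\sum_{j\le2\zeta_2n^2}\binom{n^2}j\le e^{\sqrt{\zeta_2}n^2}.$$

**Step 2: A rival also fits a fresh random column.** For a member of $\mathcal L$, define
$$F=\min_Y\|\bar A_T\bar A_{\cdot,J}-\bar B_TY\|_F,$$
where $Y+(\Theta_{\tau'}-pI)_{\cdot,J}$ ranges over all $0/1$ matrices. This is a function of the edges inside $J$. If the member extends to a rival, then $F^2\le\delta n^3$.

By a union bound over $\mathcal L$, w.h.p. every rival restricts to a member for which the event $\{F^2\le\delta n^3\}$ has conditional probability at least $e^{-2\sqrt{\zeta_2}n^2}$. Fix such a member.

By the bounded differences inequality, a fresh sample of the edges inside $J$ has expected Hamming distance at most $\zeta_2^{1/4}n^2$ from this event. Changing $j$ edges changes $F$ by at most $C\sqrt{nj}$. Hence $\mathbb EF^2\le C\zeta_2^{1/4}n^3$.

The minimization separates over columns. So, for some $u\in J$,
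$$\mathbb E\|\bar A_Tx-\bar B_T(f(x)-b)\|^2\le C\zeta_2^{1/4}n^2/\eta. \tag{13}$$
Here $b$ is a fixed vector and $f$ takes values in $\{0,1\}^n$. The vector $x$ is the resampled column $u$ of $\bar A$. Its coordinates in $J\setminus\{u\}$ are independent centered Bernoulli variables, and its other coordinates are fixed.

**Step 3: Most coordinates of $f$ nearly depend on one input.** Let $x'$ be an independent copy of $x$. Obtain $x'',x'''$ from $x,x'$ by swapping each coordinate independently with probability $1/2$. Then $x+x'=x''+x'''$. Put
$$z=f(x)+f(x')-f(x'')-f(x''').$$
By (13) and the choice of $\zeta_2$, we have $\mathbb E\|\bar B_Tz\|^2\le\zeta_1\rho_1^2n^2$. By (D2), $z$ has $\zeta_1n$ or more nonzero entries with probability at most $\zeta_1$. Thus $\mathbb E\|z\|^2\le8\zeta_1n$.

Expand $f_v$ in the orthonormal product basis generated by the standardized coordinates $\chi_i$. The pairs $(x,x')$ and $(x'',x''')$ each consist of independent vectors. The other four pairs are $1/2$-correlated. Therefore
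$$\mathbb Ez_v^2=\sum_{S\ne\emptyset}(4-8\cdot2^{-|S|})\hat f_v(S)^2\ge2\varepsilon_v,$$
where $\varepsilon_v=\|f_v-\ell\|_{L^2}^2$ and $\ell=a_0+\sum_ia_i\chi_i$ is the affine part of $f_v$.

The $L^1$ and $L^2$ norms of quadratic polynomials in these variables are comparable, by hypercontractivity. Since $\ell^2-\ell=(\ell-f_v)(\ell+f_v-1)$, we get $\|\ell^2-\ell\|_{L^2}^2\le C\varepsilon_v$. Let $i_*$ index the largest nonconstant coefficient in absolute value. The degree-two part of $\ell^2-\ell$ gives
$$\Big(\sum_{i\ne i_*}a_i^2\Big)^2\le\sum_{i\ne j}a_i^2a_j^2\le C\varepsilon_v,$$
where the sums exclude the constant term. Rounding $a_0+a_{i_*}\chi_{i_*}$ yields a Boolean function of one coordinate within squared distance $C\sqrt{\varepsilon_v}$ of $f_v$.

Summing over $v$, we obtain
$$\mathbb E\|f(x)-\Lambda x-b'\|^2\le C\sqrt{\zeta_1}\,n,$$
where $b'$ is fixed and $\Lambda\in\{0,\pm1\}^{n\times n}$ has at most one nonzero entry per row. Substitute this into (13) and take variances:
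$$\sum_{w\in J\setminus\{u\}}\|\bar A_Te_w-\bar B_T\Lambda e_w\|^2\le C\sqrt{\zeta_1}\,n^2.$$
Hence all but $3\eta^2n$ indices $w\in J$ satisfy both
$$\|\bar A_Te_w-\bar B_T\Lambda e_w\|^2\le\eta n\qquad\text{and}\qquad\|\Lambda e_w\|^2\le\eta^{-2}.$$
For these indices, (D1) gives
$$\|\bar B_T\Lambda e_w\|^2=\|\Lambda e_w\|^2(v_0+O(\eta))n,\qquad\|\bar A_Te_w\|^2=(v_0+O(\eta))n.$$
The integer $\|\Lambda e_w\|^2$ must therefore equal $1$. Restoring the rows in $J$, column $w$ of $\bar A$ is within squared distance $5\eta n$ of a column of $\bar B$, up to sign.

**Step 4: Symmetry determines the permutation.** Apply Steps 1–3 to every block. This matches all but $3\eta n$ columns of $\bar A$. By (D1), distinct columns receive distinct matches. So there is a signed permutation matrix $\Pi$, with $\Pi e_v=s_ve_{\pi v}$, such that
$$\|\bar B-\bar A\Pi\|_F^2\le C\eta n^2.$$
Since $\bar B$ is symmetric, $\|\bar A\Pi-\Pi^\top\bar A\|_F^2\le C\eta n^2$.

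By bounded differences, w.h.p. this last quantity is within $\eta n^2$ of its expectation for all $2^nn!$ fixed choices of $\Pi$ simultaneously. The $(u,v)$ entry of the matrix is $s_v\bar A_{u,\pi v}-s_u\bar A_{v,\pi u}$. Apart from $O(n)$ pairs, its second moment is at least $c$ unless $u$ and $v$ are fixed points with equal signs. Thus all but $C\eta n$ vertices are fixed points with one common sign. It follows that
$$\|\bar B-\bar A\|_F^2\le C\eta n^2\qquad\text{or}\qquad\|\bar B+\bar A\|_F^2\le C\eta n^2.$$

Off the diagonal, the entries of $\bar A$ and $\bar B$ are bounded away from zero, and their signs indicate adjacency. The first alternative therefore gives $m(A,B)\le C\eta n^2<\gamma nk$.

The second alternative gives $\|A+B-\mathbf1\mathbf1^\top\|_F\le C\sqrt\eta\,n$. By (D1),
$$\|\Theta_\tau+\Theta_{\tau'}-\mathbf1\mathbf1^\top\|\le C\sqrt\eta\,n.$$
This matrix has rank at most $2K$, trace $(2p-1)n$, and an eigenvalue $2k-n$. For small $\eta$, this is impossible unless $p=q=1/2$, which we excluded. ∎

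*Proof of the theorem.* Let $\mathcal T$ consist of the graphs that, for some balanced partition, are regular and satisfy the conclusion of Lemma A.6. Then $G\in\mathcal T$ w.h.p. Take $A,B\in\mathcal T$, with such partitions, and suppose that $m(A,B)\ge\gamma nk$. Put
$$\Delta_\beta=(\bar A^2-\beta^2\bar B^2)/k.$$
The pairs are not rivals, so $\|\Delta_1\|_F\ge\sqrt{\delta n}$. Taking traces and using (D1) gives $(1-\beta)\sqrt n\le C\|\Delta_\beta\|_F+o(\sqrt n)$. Also $\|\Delta_1-\Delta_\beta\|_F\le C(1-\beta)\sqrt n$. Hence $\|\Delta_\beta\|_F\ge c\sqrt{\delta n}$.

The matrix $N_A-\bar A/\sqrt k$ is the sum of a matrix of rank at most $K$ and a matrix of bounded Frobenius norm. Since $R(N)=\operatorname{Im}(N-\mathrm iI)^{-1}$, these perturbations change $R$ by $O(1)$ in Frobenius norm. The same holds for $\beta N_B$. Applying identity (11) to the bounded matrices $\bar A/\sqrt k$ and $\bar B/\sqrt k$ gives
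$$\|R(N_A)-R(\beta N_B)\|_F\ge c\sqrt{\delta n}-C.$$
Since $\varrho\le C\sqrt n$, this proves (8), with a constant depending on $\gamma$.

Here $\epsilon=o(1)$. Moreover, $\bar A+(1-p)I$ has squared Frobenius norm at least $cn^2$ and operator norm at most $C\sqrt n$. Its rank is therefore at least $cn$, so $\operatorname{rank}N_A\ge cn-K$. For small $\theta_0$ and large $C_1$, (2) and (9) give
$$\mathbb P\big(m(\widehat A,A)\ge\gamma nk\mid A\big)\le2^{n^2}e^{-2c_\gamma ndL}\le e^{-c_\gamma ndL} \tag{14}$$
for some $c_\gamma>0$. ∎

### A.4 Proof of Theorem 6.1

**Lemma A.7.** *In both regimes, $A+I$ is invertible w.h.p. Consequently $|\det P|\ge(2k)^{-n}$ w.h.p.*

*Proof.* The second statement follows from the first, since $\det(A+I)$ is an integer and the degrees concentrate.

A symmetric matrix with independent upper-triangular entries is invertible w.h.p. if all atoms of its off-diagonal entries have mass at most a fixed constant below one. Nothing is required of the diagonal [23, arXiv version, Theorem 6.5]. This covers the dense regime.

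For the sparse regime we adapt the argument of [24] to the diagonal $I$. Put $r=\lfloor(\log k)/(4p)\rfloor$. For a set $S$ of size $1\le s\le r$, count the vertices of $[n/4]\setminus S$ with exactly one neighbor in $S$. This count is binomial, with mean at least $kse^{-2sp}/5$. The mean is at least $ks/40$ for $s\le1/p$, and at least $s\sqrt k/5$ otherwise. Chernoff's bound and $\binom ns\le(en/s)^s$ show that, w.h.p., every such set has at least two such vertices.

Let $M_j$ be the leading $j\times j$ block of $A+I$. Call it *good* if $M_jx$ has at least two nonzero entries whenever $1\le|\operatorname{supp}x|\le r$. We have shown that all $M_j$ with $j\ge n/4$ are good w.h.p. For good $M_j$, every nonzero kernel vector has more than $r$ nonzero entries. So does every column of $M_j^{-1}$, if the inverse exists.

Expose the next column $y$. If $M_j$ is singular, the corank drops by one unless $y$ is orthogonal to its kernel. If $M_j$ is invertible, so is $M_{j+1}$ unless $y^\top M_j^{-1}y=1$. In all cases the corank rises by at most one.

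We now use [24, arXiv version, Lemmas 8.2 and 8.4]. A linear form in independent Bernoulli$(p)$ variables with at least $r$ nonzero coefficients has atoms of mass $O((rp)^{-1/2})$. A symmetric quadratic form with at least $r$ columns, each having at least $r$ nonzero coefficients, has atoms of mass $O((rp)^{-1/4})$. For good $M_j$, both exceptional events therefore have probability $o(1)$.

Let $Y_j=2^{\operatorname{corank}M_j}-1$ if $M_{n/4},\dots,M_j$ are all good, and let $Y_j=0$ otherwise. Then $\mathbb EY_{j+1}\le\frac35\mathbb EY_j+o(1)$. Thus $\mathbb EY_n\le(3/5)^{3n/4}2^{n/4}+o(1)=o(1)$. ∎

*Proof of part (i).* Fix $A\in\mathcal T$. Let $\mathcal F\subset\mathbb R^{n\times d}$ be the set of inputs $X$ on which LERA, applied to the span of $P^LX$, is not $\gamma$-accurate. By (12) or (14), its standard Gaussian measure is at most $e^{-c_\gamma ndL}$.

The set $\mathcal F$ is a cone, so it occupies the same fraction of every centered ball. The ball of radius $\kappa\sqrt{nd}$ has volume at most $(5\kappa)^{nd}$. The failure probability is therefore at most
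$$(5\kappa^2)^{nd}e^{-c_\gamma ndL}+o(1)=o(1).\qquad∎$$

*Proof of part (ii).* Let $\pi$ be the stationary distribution of $P$. By the degree and spectral bounds above, w.h.p. $\pi_u\ge1/(2n)$, and all nontrivial eigenvalues of $P$ have modulus at most a constant $\lambda<1$. Define
$$N(Y)=\sum_u\pi_u\|Y_u\|^2,\qquad V(Y)=N(Y)-\|\pi^\top Y\|^2,\qquad r(Y)=V(Y)/N(Y).$$
Aggregation preserves $\pi^\top Y$ and multiplies $V$ by at most $\lambda^2$. Hence
$$r(PY)\le\frac{\lambda^2r(Y)}{1-(1-\lambda^2)r(Y)}. \tag{15}$$

Let $W$ be a fresh weight matrix, and put $\chi=(1+\alpha^2)/2$. Gaussian symmetry gives $\mathbb EN(\phi(YW))=\chi N(Y)$. It also gives $\mathbb EV(\phi(YW))\le\chi V(Y)$, because $V(Y)=\frac12\sum_{u,v}\pi_u\pi_v\|Y_u-Y_v\|^2$ and
$$(\phi(x)-\phi(y))^2+(\phi(-x)-\phi(-y))^2\le2\chi(x-y)^2.$$
Both quantities are sums of $d$ independent subexponential terms, with scales $CN(Y)/d$ and $CV(Y)/d$ respectively. For fixed $\xi>0$, Bernstein's inequality gives
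$$r(\phi(YW))\le(1+\xi)r(Y) \tag{16}$$
with probability at least $1-4e^{-c_\xi d}$.

In the first layer, the rows of $Y=PX$ have norms within a factor two of each other w.h.p. Given $Y$, the coordinates of $\pi^\top\phi(YW_1)$ are independent, with mean at least $c\sqrt{N(Y)/d}$ and variance at most $N(Y)/d$. Here we use $\alpha<1$. Thus $r(H^{(1)})\le1-c$ w.h.p.

For small $\xi$, the composition of the bounds (15) and (16) shrinks $r\in[0,1-c]$ by a constant factor. Since $d\ge C_2\log(nL)$, w.h.p. $r(H^{(l)})\le e^{-cl}$ for all $1\le l\le L$.

Put $\ell=\lceil C\log n\rceil$. For $l\ge\ell$, the bound on $r(H^{(l)})$ implies that every row of $PH^{(l)}$ makes an angle at most $C\sqrt n\,e^{-cl/2}$ with $\pi^\top H^{(l)}$. Conditionally on the past, a column of $W_{l+1}$ gives these two vectors different signs with probability at most that angle. Sum over nodes, columns and layers. W.h.p., in every layer after $\ell$, all nodes have the same activation pattern.

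In each such layer, $\phi$ acts by right multiplication with a diagonal matrix whose entries lie in $\{\alpha,1\}$. Therefore
$$H^{(L)}=P^{L-\ell}H^{(\ell)}W'$$
for an invertible matrix $W'$. This matrix depends on the data, but it does not affect the span.

W.h.p. all singular values of $W_1,\dots,W_\ell$ lie in $[n^{-4},3]$. Condition on these matrices and on $G$. By Lemma A.7, each of the first $\ell$ layers is a piecewise linear bijection whose Jacobian determinant has absolute value at least $(\alpha/(2kn^4))^{nd}$. Each layer increases the Frobenius norm by a factor of at most six. Thus $H^{(\ell)}$ satisfies the feature assumptions of part (i) with $\log\kappa=O(\log^2n)$. Apply part (i) at depth $L-\ell\ge L/2$. ∎

### A.5 Proof of Theorem 7.1

By data processing, we may take $W=I$. Let $\mathcal E$ be the event that the following three conditions hold:

- $\|D_A-I\|\le1/4$;
- $A+I$ is invertible;
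- all nontrivial eigenvalues of $P$ have modulus at most $\lambda=C/\sqrt k$.

This event holds w.h.p., by the concentration bounds above and Lemma A.7. On $\mathcal E$,
$$1\le\|P^L\|^2\le2,\qquad\|(I-\mathbf1\mathbf1^\top/n)P^L\|^2\le2\lambda^{2L}.$$

Express the columns of $H$ in an orthonormal basis that begins with $\mathbf1/\sqrt n$. Subadditivity of entropy and the Gaussian maximum entropy bound give
$$I(A;H\mid\mathcal E)\le\frac d2\log\frac{(2+\sigma^2)(2\lambda^{2L}+\sigma^2)^{n-1}}{\min_{\mathcal E}\det\big(P^L(P^L)^\top+\sigma^2I\big)}.$$
For $\sigma>0$, the determinant is at least $(1+\sigma^2)\sigma^{2(n-1)}$. This gives the first term in $\mathcal I$. For $\sigma=0$, the determinant is at least $(2k)^{-2nL}$. This gives the second term, which then holds for every $\sigma$ by data processing.

Replace $H$ by a dummy symbol outside $\mathcal E$. This changes the expected error and the success probability by $o(1)$. Every estimator now satisfies
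$$I(A;\widehat A)\le Cn\mathcal I+\log2. \tag{17}$$

(i) Let $e_{uv}$ be the sum of the two conditional error probabilities for the pair $uv$. Independence of the edges and Pinsker's inequality give
$$I(A;\widehat A)\ge\sum_{u<v}I(A_{uv};\widehat A_{uv})\ge2p(1-p)^2\sum_{u<v}(1-e_{uv})^2.$$
If $\mathcal I=o(k)$, (17) forces the average of $e_{uv}$ to tend to $1$. The numbers of edges and non-edges concentrate, so $\mathbb E[\mathsf{ERR}]\to1$.

(ii) A list of at most $nk$ pairs that is independent of $A$ contains at least $nk/4$ edges with probability at most $2^{nk}p^{nk/4}\le n^{-nk/5}$. By data processing for relative entropy, the adversary's list does so with probability at most
$$\frac{I(A;\widehat A)+\log2}{(nk/5)\log n}=o(1).\qquad∎$$

## B Discussions and limitations

**Computation.** LERA searches over exponentially many graphs. Our results rule out information-theoretic privacy, but we do not know whether a polynomial-time attack attains the same threshold. We report no experiments.

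**Precision.** The tolerated noise corresponds to about $\frac L2\log_2k$ bits of accuracy. The guarantees for very deep encoders therefore require high precision, and Theorem 6.1 is proved for exact outputs only.

**Scope.** We do not treat degrees between $n^{1/13}$ and $o(n)$, or strongly heterogeneous degrees. Recovery is approximate in Theorems 5.1 and 6.1. Shallow or trained nonlinear networks remain open, as does the factor $\log k$ in the noiseless lower bound.
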